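\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bPhi}{\overline{\Phi}}
\DeclareMathOperator{\Var}{Var}

\title{Distributionally robust tail bounds for any number of claims}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Birghila, Aigner and Engelke found the asymptotic worst-case tail of a single claim whose distribution lies in a Wasserstein or $f$-divergence ball. We prove their decay rates under weaker assumptions and extend them to the sum of $n$ independent claims with a common unknown distribution, where $n$ may grow with the threshold. This optimization problem is not convex. Its asymptotic solution divides the radius of the ball between raising the mean and producing one large claim. For their Wasserstein ball with power $s>1$ and a reference tail index above two, we obtain the exact asymptotics at all thresholds beyond the worst-case mean. If the reference tail index also exceeds $s+1$, there is a window in which the robust tail index is $s-1$ instead of $s$ and the bound does not depend on $n$.

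\medskip
\noindent\textbf{Key Words.} aggregate claims, model uncertainty, large deviations, tail index, Wasserstein distance, $f$-divergence
\end{abstract}

\section{Introduction}

Capital requirements are computed from the tail of a fitted model $\hat P$, which is the part of the model that data can least confirm. One protection against this model risk is to report the largest exceedance probability over a ball $\cP(\delta)$ of distributions around $\hat P$. To interpret the reported number, one needs to know how it decays with the threshold.

\citet{BM} give a dual description of worst-case probabilities over optimal transport balls. \citet{BHM} determine how a R\'enyi ball changes the tail index. Our starting point is the work of \citet{BAE}. Write $p_x=\hat P(x,\infty)$. Their Propositions 3.1 and 3.3 show that, as $x\to\infty$,
\begin{equation}\label{eq:source}
\sup_{P\in\cP(\delta)}P(x,\infty)\sim
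\begin{cases}
\delta x^{-s} & \text{for the transport cost } |y^s-z^s|,\\
p_xf^{-1}(\delta/p_x) & \text{for an $f$-divergence.}
\end{cases}
\end{equation}
The first line assumes a regularly varying reference tail with index $\beta>s$. The second assumes that $f$ is continuously differentiable, strictly convex, regularly varying and superlinear. More recently, \citet{Deo} obtains growth rates of worst-case tail risk measures and designs balls that preserve the nominal rate. \citet{PD} identify the critical scale of a shrinking Wasserstein radius for spectral risk measures of portfolios. In these works the loss is a function of one draw from the uncertain distribution.

An insurer, however, fits a model to individual claims and holds capital against their sum $S_n=X_1+\dots+X_n$. The same unknown distribution then enters $n$ times, and convex duality is no longer available. \citet{COB} and \citet{KFTSL} study Wasserstein ambiguity sets with such a product structure from the statistical and computational sides. \citet{Lam} gives expansions for small Kullback--Leibler radii, and \citet{HLL} measure the effect of truncating the input distribution on the tail of $S_n$. For a fixed heavy-tailed distribution the tail of $S_n$ is well understood \citep{Nagaev,DDS}. We know of no exact asymptotics for its supremum over a Wasserstein or divergence ball.

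We show that \eqref{eq:source} is the case $n=1$ of a formula valid for growing $n$. Let $G_\eta(x)$ be the worst-case tail of one claim at radius $\eta$, and let $m_x(\theta)$ be the worst-case mean of $X\wedge x$ at radius $\theta$. Theorem~\ref{thm:main} states that
\begin{equation}\label{eq:intro}
\sup_{P\in\cP(\delta)}\PP_P(S_n>x)\sim n\sup_{0\le\theta\le\delta}G_{\delta-\theta}\big(x-nm_x(\theta)\big).
\end{equation}
Under a regularity condition on $G$, this holds in every regime in which the left side tends to zero, provided $nm_x(\delta)/x$ stays away from one. The results for the two types of balls are as follows.

\begin{enumerate}[(a)]
\item For Wasserstein balls, \eqref{eq:intro} holds for every order, every power $s$ and every $\beta>0$. We also give a necessary and sufficient condition for the first line of \eqref{eq:source}. For order one, $s>1$ and $\beta>2$, Theorem~\ref{thm:whole} covers all thresholds above the worst-case mean of $S_n$, including the boundary that \eqref{eq:intro} leaves out. If in addition $\beta>s+1$, and the threshold exceeds that mean by $y$ with $\sqrt n\le y=o(n)$, the worst-case probability is asymptotic to
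\[
\max\bigg\{\bPhi\Big(\frac{y}{\sigma\sqrt n}\Big),\ \Big(\frac{(s-1)a}{sy}\Big)^{s-1}\bigg\}.
\]
Here $\bPhi$ is the standard normal tail, and $a$ and $\sigma$ are explicit.
\item For $f$-divergence balls, we prove the second line of \eqref{eq:source} with an explicit error bound, and without smoothness, strict convexity or regular variation of $f$. Formula \eqref{eq:intro} holds as soon as either the reference tail or the worst-case tail of one claim is regularly varying. We do not treat the boundary $nm_x(\delta)\sim x$ for these balls.
\end{enumerate}

Section~\ref{sec:background} collects the facts on sums that we use. Section~\ref{sec:main} proves \eqref{eq:intro} under three conditions on the balls and then turns to the two discrepancies. Section~\ref{sec:examples} evaluates the bounds in two examples. The estimates behind Theorem~\ref{thm:whole} are in the Appendix.

\section{Background on heavy-tailed sums}\label{sec:background}

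We write $g\in\cR_\kappa$ if $g$ is positive and $g(tx)/g(x)\to t^\kappa$ for all $t>0$. Potter's bounds, Karamata's theorem and the uniform convergence theorem are used as in \citet{BGT}. Limits are taken as $x\to\infty$, and $c,C$ are positive constants that may change from line to line.

Let $\Sigma$ be a sum of independent centered variables, each bounded by $h$ in absolute value, and let $V\ge\Var\Sigma$. The inequalities of Bernstein and \citet{Bennett} give, for $t>0$,
\begin{equation}\label{eq:bennett}
\PP(|\Sigma|\ge t)\le2\exp\Big(-\frac{t^2}{2V+2ht/3}\Big),\qquad
\PP(\Sigma\ge t)\le\Big(\frac{eV}{ht}\Big)^{t/h}.
\end{equation}
By \citet[Theorem 1]{Feller}, along any sequence of such sums with $V=\Var\Sigma$,
\begin{equation}\label{eq:feller}
\PP(\Sigma>v\sqrt V)\sim\bPhi(v)\qquad\text{if } v\ge0\text{ and }(1+v^3)h/\sqrt V\to0 .
\end{equation}

Sorting outcomes by the number of large summands is a classical device \citep[see][]{Nagaev}. We use it in the following form.

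\begin{lemma}\label{lem:jump}
Let $X,X_1,\dots,X_n$ be i.i.d.\ and nonnegative. Put $S_k^h=\sum_{i\le k}(X_i\wedge h)$ and $N(t)=n\PP(X>t)$. For $0<h\le y$,
\begin{align}
\PP(S_n>x)&\le\PP(S_n^h>x)+N(y)+N(h)\,\PP(S_{n-1}^h>x-y)+N(h)^2,\label{eq:up}\\
\PP(S_n>x)&\ge\PP(S_n^h>x)+N(y)\,\PP(x-y\le S_{n-1}^h\le x-h)-N(y)^2.\label{eq:low}
\end{align}
\end{lemma}

\begin{proof}
The terms in \eqref{eq:up} correspond to four cases: no summand exceeds $h$; some summand exceeds $y$; exactly one exceeds $h$ and it is at most $y$; at least two exceed $h$. For \eqref{eq:low}, let $B_i=\{X_i>y,\ x-y\le\sum_{j\ne i}(X_j\wedge h)\le x-h\}$. Each $B_i$ is contained in $\{S_n>x\}$ and is disjoint from $\{S_n^h>x\}$. Apply Bonferroni's inequality to $\bigcup_iB_i$.
\end{proof}

\section{Distributionally robust tail bounds for sums}\label{sec:main}

\subsection{Problem formulation and general bound}

Let $Y$ have the reference distribution $\hat P$ on $[0,\infty)$. Fix $\delta>0$, and let $(\cP(\eta))_{0\le\eta\le\delta}$ be an increasing family of sets of distributions on $[0,\infty)$, all containing $\hat P$. Under $\PP_P$ the claims $X,X_1,X_2,\dots$ are i.i.d.\ with distribution $P$. We study
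\begin{equation}
T_n(x):=\sup_{P\in\cP(\delta)}\PP_P(S_n>x).\tag{P$_n$}
\end{equation}
The answer will be expressed through three problems for a single claim,
\[
G_\eta(x):=\sup_{P\in\cP(\eta)}P(x,\infty),\qquad
m_x(\theta):=\sup_{P\in\cP(\theta)}\E_P[X\wedge x],\qquad
m(\theta):=\sup_{P\in\cP(\theta)}\E_P[X].
\]
In the next assumption, $g_\eta$ stands for $G_\eta$ or for an explicit approximation of it.

\begin{assumption}\label{ass}
There are bounded functions $g_\eta(x)\ge0$, nondecreasing in $\eta\in[0,\delta]$ and nonincreasing in $x>0$, with $0<g_\delta(x)\to0$ and the following properties.
\begin{enumerate}[label=\textup{(A\arabic*)}]
\item The modulus $\omega(\varepsilon):=\limsup_{x\to\infty}\sup_\eta\{g_\eta((1-\varepsilon)x)-g_\eta(x)\}/g_\delta(x)$ tends to $0$ as $\varepsilon\downarrow0$.
\item For all $P\in\cP(\delta)$ and $y>0$ there is $\theta\in[0,\delta]$ with
\[
\E_P[X;X\le y]\le m_y(\theta),\qquad P(y,\infty)\le g_{\delta-\theta}(y).
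\]
\item There is a function $t(y)\to0$ such that, for all large $y$, all $\theta\in[0,\delta]$ and all $x>0$, some $P\in\cP(\delta)$ satisfies
\[
\E_P[X\wedge x]\ge(1-t(y))\,m_x(\theta),\qquad P(y,\infty)\ge(1-t(y))\,g_{\delta-\theta}(y).
\]
\end{enumerate}
\end{assumption}

Condition (A2) says that every model divides the radius between its body and its tail. Condition (A3) says that every division can be realized. The assumption is verified in Propositions~\ref{prop:W} and~\ref{prop:f}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and consider any sequence of pairs $(n,x)$ with $x\to\infty$. If $T_n(x)\to0$, then $ng_\delta(x)\to0$. Conversely, suppose that $ng_\delta(x)\to0$.
\begin{enumerate}[(a)]
\item If $\limsup nm_x(\delta)/x<1$, then
\[
T_n(x)\sim n\sup_{0\le\theta\le\delta}g_{\delta-\theta}\big(x-nm_x(\theta)\big).
\]
\item If $\liminf nm_x(\delta)/x>1$, then $T_n(x)\to1$.
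\end{enumerate}
\end{theorem}

\begin{proof}
Put $R=ng_\delta(x)$. Since $S_n\ge\max_iX_i$, condition (A3) with $\theta=0$ gives $T_n(x)\ge1-\exp\{-(1-t(x))R\}$. This proves the first claim. From now on $R\to0$, and all estimates are uniform in $P\in\cP(\delta)$.

By (A1), the ratio $g_\delta((1-\varepsilon)y)/g_\delta(y)$ is bounded in $y>0$ for some $\varepsilon>0$. Iterating, we find $K\ge1$ with $g_\delta(\zeta x)\le C\zeta^{-K}g_\delta(x)$ for $0<\zeta\le1$. By (A2), $N(\zeta x)\le C\zeta^{-K}R$. Choose $\zeta=R^{1/(K+1)}$ and split at the level $\zeta x$ to get
\begin{equation}\label{eq:second}
n\E[(X\wedge x)^2]\le\zeta x\cdot n\E[X\wedge x]+x^2N(\zeta x)\le\zeta x\big(n\E[X\wedge x]+Cx\big).
\end{equation}
In case (b), take $P$ with $n\E[X\wedge x]\ge(1+c)x$. Chebyshev's inequality and \eqref{eq:second} give $\PP(S_n^x\le x)=O(\zeta)$, which proves (b).

In case (a), choose $c_0>0$ such that eventually $u_\theta:=x-nm_x(\theta)\in[c_0x,x]$ for all $\theta$. Let $H=n\sup_\theta g_{\delta-\theta}(u_\theta)$. The choice $\theta=0$ shows $H\ge R$, so it suffices to prove $T_n(x)=H+o(R)$. Fix $\varepsilon\in(0,c_0/4)$. By (A1), uniformly in $\theta$ and with $C$ independent of $\varepsilon$,
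\begin{equation}\label{eq:cont}
n\big|g_{\delta-\theta}(u_\theta\pm2\varepsilon x)-g_{\delta-\theta}(u_\theta)\big|\le\{C\omega(2\varepsilon/c_0)+o(1)\}R.
\end{equation}
Put $h=\varepsilon x/(K+2)$ and $\mu=\E[X\wedge h]$. Then $n\mu\le(1-c_0)x$, $\mu\le\varepsilon x/3$ and $N(h)=O(R)$. By \eqref{eq:second}, $\Var S_n^h\le C\zeta x^2$. Bennett's and Chebyshev's inequalities therefore give
\begin{equation}\label{eq:conc}
\PP(S_n^h>n\mu+\varepsilon x)=O(\zeta^{K+2})=o(R),\qquad
\PP(|S_{n-1}^h-n\mu|>\varepsilon x)=o(1).
\end{equation}

\emph{Upper bound.} Let $y=x-n\mu-\varepsilon x$, which lies in $[h,x]$. By \eqref{eq:up} and \eqref{eq:conc}, $\PP(S_n>x)\le N(y)+o(R)$. Take $\theta$ from (A2) at this $y$. Then
\[
n\mu\le nm_x(\theta)+hN(y)=nm_x(\theta)+o(x),
\]
so eventually $y\ge u_\theta-2\varepsilon x$. Hence $\PP(S_n>x)\le ng_{\delta-\theta}(u_\theta-2\varepsilon x)+o(R)$.

\emph{Lower bound.} Given $\theta$, let $y=u_\theta+2\varepsilon x$ and take $P$ from (A3). Then
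\[
n\mu\ge n\E[X\wedge x]-xN(h)\ge nm_x(\theta)-o(x).
\]
So eventually $x-y\le n\mu-\varepsilon x$, while $x-h\ge n\mu+\varepsilon x$. By \eqref{eq:low} and \eqref{eq:conc}, $\PP(S_n>x)\ge ng_{\delta-\theta}(u_\theta+2\varepsilon x)-o(R)$, uniformly in $\theta$.

Combine the two bounds with \eqref{eq:cont} and let $\varepsilon\downarrow0$.
\end{proof}

\begin{corollary}\label{cor:rv}
Let Assumption~\ref{ass} hold with $g_\delta\in\cR_{-\kappa}$.
\begin{enumerate}[(a)]
\item If $\kappa<1$, then $T_n(x)\sim ng_\delta(x)$ whenever $ng_\delta(x)\to0$.
\item Let $\kappa>1$, and suppose that $g_\eta(x)/g_\delta(x)\to(\eta/\delta)^\gamma$ for some $\gamma>0$ and all $\eta\in(0,\delta]$. Then for each $\varepsilon>0$, uniformly in $1\le n\le x/(m(\delta)+\varepsilon)$,
\[
T_n(x)\sim ng_\delta(x)\sup_{0\le\theta\le\delta}\Big(1-\frac\theta\delta\Big)^{\gamma}\Big(1-\frac{nm(\theta)}x\Big)^{-\kappa}.
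\]
\end{enumerate}
\end{corollary}

\begin{proof}
By (A2), $m_x(\delta)\le\int_0^xg_\delta$. In (a) this is $O(xg_\delta(x))$ by Karamata's theorem, so $nm_x(\delta)=o(x)$. In (b) we have $ng_\delta(x)\to0$ and $0\le m(\theta)-m_x(\theta)\le\int_x^\infty g_\delta\to0$. The ratio $g_\eta/g_\delta$ converges uniformly on $[0,\delta]$, since it is monotone in $\eta$ and its limit is continuous. Both claims now follow from Theorem~\ref{thm:main}(a) and the uniform convergence theorem.
\end{proof}

\subsection{Bounds for Wasserstein distances}

Let $r,s\ge1$. In this subsection $\cP(\eta)$ is the set of laws of variables $X\ge0$ that can be coupled with $Y$ so that $\E|X^s-Y^s|^r\le\eta$. This is the Wasserstein ball of order $r$ and radius $\eta^{1/r}$ for the metric $|y^s-z^s|$. \citet{BAE} treat $r=1$. We begin with a single claim.

\begin{proposition}\label{prop:W}
\begin{enumerate}[(a)]
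\item For every $\hat P$, $\eta\ge0$, $x>0$ and $\varepsilon\in(0,1)$,
\begin{equation}\label{eq:markov}
\min\{1,\,p_x+\eta x^{-rs}\}\le G_\eta(x)\le p_{\varepsilon x}+(1-\varepsilon^s)^{-r}\eta x^{-rs}.
\end{equation}
In particular, $G_\delta(x)\sim\delta x^{-rs}$ if and only if $x^{rs}p_x\to0$.
\item Let $p\in\cR_{-\beta}$ with $\beta>0$, and put $\phi(b)=\int_1^b(1-v^{-s/\beta})^r\,dv$ for $b\ge1$. Then, uniformly in $\eta\in[0,\delta]$,
\[
G_\eta(x)\sim p_x\,\phi^{-1}\big(\eta x^{-rs}/p_x\big).
\]
\item If $x^{rs}p_x\to0$, or if $p\in\cR_{-\beta}$ with $\beta>0$, then Assumption~\ref{ass} holds with $g_\eta=G_\eta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $G_0(x)=p_x$, we may take $\eta>0$ in (a) and (b). Write $Y=Q(U)$, where $U$ is uniform and $Q(u)=\inf\{y\ge0:p_y\le u\}$. Let $J_x(q)=\int_0^q(x^s-Q(u)^s)_+^r\,du$. We use the known fact that it is optimal to move the nearest mass first \citep[cf.][]{BM}:
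\begin{equation}\label{eq:greedy}
G_\eta(x)=\max\{q\in[0,1]:J_x(q)\le\eta\}.
\end{equation}
Indeed, if $\PP(X>x)=q$, the cost is at least $\E[(x^s-Y^s)_+^r;X>x]\ge J_x(q)$. Conversely, if $q$ is below the maximum, then $J_x(q)<\eta$ by convexity. We can then replace $Y$ by $Y\vee x'$ on $\{U\le q\}$, for some $x'>x$, at cost at most $\eta$.

(a) We have $Q(u)>x$ exactly when $u<p_x$. Thus $J_x(q)\le x^{rs}(q-p_x)_+$, which gives the lower bound. The upper bound is Markov's inequality on $\{X>x,\,Y\le\varepsilon x\}$. The equivalence follows from the two bounds, as $\varepsilon$ is arbitrary.

(b) It suffices to consider sequences along which $\ell:=\eta x^{-rs}/p_x$ has a limit $\ell_\infty\in[0,\infty]$. If $\ell_\infty=\infty$, then $p_{\varepsilon x}=o(\eta x^{-rs})$, and \eqref{eq:markov} gives $G_\eta(x)\sim\eta x^{-rs}$. This is the claim, because $\phi^{-1}(\ell)\sim\ell$. Now let $\ell_\infty<\infty$. Eventually $G_\eta(x)<1$, so by \eqref{eq:greedy} the number $b=G_\eta(x)/p_x$ solves
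\[
\int_1^b\big\{1-(Q(vp_x)/x)^s\big\}^r\,dv=\ell .
\]
Regular variation gives $Q(vp_x)/x\to v^{-1/\beta}$. The left side is therefore a nondecreasing function of $b$ that converges pointwise to the strictly increasing function $\phi$. Hence $b\to\phi^{-1}(\ell_\infty)$.

(c) If $x^{rs}p_x\to0$, then \eqref{eq:markov} gives $G_\eta(x)=(\eta+o(1))x^{-rs}$ uniformly in $\eta$, and (A1) follows. In the other case, note that $\phi^{-1}$ is positive, increasing and concave. So $(p,u)\mapsto p\,\phi^{-1}(u/p)$ is nondecreasing in both arguments, and it is homogeneous of degree one. Part (b) then gives, uniformly in $\eta$,
\begin{equation}\label{eq:mult}
G_\eta((1-\varepsilon)x)\le\big\{(1-\varepsilon)^{-\max(\beta,rs)}+o(1)\big\}G_\eta(x),
\end{equation}
which implies (A1).

For (A2), take a coupling of cost at most $\delta$ and let $\theta=\E[|X^s-Y^s|^r;X\le y]$. The variable equal to $X$ on $\{X\le y\}$ and to $Y$ elsewhere has its law in $\cP(\theta)$. The variable equal to $X$ on $\{X>y\}$ and to $Y$ elsewhere has its law in $\cP(\delta-\theta)$. These two facts give the two inequalities.

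For (A3), let $X'$ and $X''$ be coupled with $Y$ at costs at most $\theta$ and $\delta-\theta$, and realize them as conditionally independent given $Y$. The maximum $X'\vee X''$ always equals one of them, so its cost is at most $\delta$. It remains to choose $X'$ nearly optimal for $m_x(\theta)$ and $X''$ nearly optimal for $G_{\delta-\theta}(y)$.
\end{proof}

For example, if $r=1$ and $p_x\sim Ax^{-s}$, then $G_\delta(x)\sim Abx^{-s}$, where $b>1$ solves $b-1-\log b=\delta/A$. If $rs>1$ and $x^{rs}p_x\to0$, Corollary~\ref{cor:rv}(b) extends the first line of \eqref{eq:source} to
\begin{equation}\label{eq:Wsum}
T_n(x)\sim n\sup_{0\le\theta\le\delta}\frac{\delta-\theta}{(x-nm(\theta))^{rs}},\qquad\text{uniformly in } 1\le n\le\frac{x}{m(\delta)+\varepsilon}.
\end{equation}

For $r=s=1$, the quantity $nG_\delta(x)$ does not vanish when $n$ is of order $x$, and several large claims could contribute. To handle this we use the sharp form of Feige's inequality due to \citet[Theorem 1.1]{Fu}; see also \citet{Ling}. It implies that independent $Z_1,\dots,Z_n\ge0$ with means at most $\delta$ satisfy
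\begin{equation}\label{eq:feige}
\PP(Z_1+\dots+Z_n\ge w)\le1-(1-\delta/w)^n,\qquad w\ge(n+1)\delta.
\end{equation}
Only the next proposition depends on this result.

\begin{proposition}
Let $r=s=1$ and $\hat\mu:=\E Y<\infty$. For each $\varepsilon>0$, uniformly in $1\le n\le x/(\hat\mu+\delta+\varepsilon)$,
\[
T_n(x)\sim1-\exp\Big(-\frac{n\delta}{x-n\hat\mu}\Big).
\]
\end{proposition}

\begin{proof}
We may assume that $n/x$ converges. Note that $xp_x\to0$ and $m(\delta)\le\hat\mu+\delta$. If the limit is zero, Theorem~\ref{thm:main} gives $T_n(x)\sim n\delta/x$, as required. Otherwise $n\to\infty$. Put $w_\pm=x-n\hat\mu\pm\varepsilon'n$ with $0<\varepsilon'<\varepsilon$, so that eventually $w_-\ge(n+1)\delta$. For independent copies $(X_i,Y_i)$ of an admissible coupling, $S_n\le\sum_iY_i+\sum_i|X_i-Y_i|$. The law of large numbers and \eqref{eq:feige} give $T_n(x)\le1-(1-\delta/w_-)^n+o(1)$. The choice $X=Y+w_+B$, with $B$ an independent Bernoulli variable of mean $\delta/w_+$, gives $T_n(x)\ge1-(1-\delta/w_+)^n-o(1)$. Let $\varepsilon'\downarrow0$.
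\end{proof}

We now remove the margin $\varepsilon$ in \eqref{eq:Wsum}. For the rest of this subsection,
\begin{equation}\label{eq:setting}
r=1,\qquad s>1,\qquad p\in\cR_{-\beta}\ \text{ with }\beta>2 .
\end{equation}
Replacing $X$ by $X\vee Y$ does not increase the cost, so it is enough to consider $X\ge Y$. For $\theta>0$, let $a_\theta$ be the unique solution of $\E(a_\theta^s-Y^s)_+=\theta$, and let $\lambda_\theta=1/(sa_\theta^{s-1})$. Both are continuous in $\theta>0$. Put
\[
a_0=0,\qquad a=a_\delta,\qquad X^*=Y\vee a,\qquad\sigma^2=\Var X^*\in(0,\infty).
\]
The next lemma identifies the worst-case mean. It also shows that a model with a nearly maximal mean has little of the radius left for its tail.

\begin{lemma}\label{lem:mean}
We have $m(\theta)=\E[Y\vee a_\theta]$ and
\begin{equation}\label{eq:tangent}
m(\theta')\le m(\theta)+\lambda_\theta(\theta'-\theta),\qquad\theta\in(0,\delta],\ \theta'\in[0,\delta].
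\end{equation}
Moreover, let $X\ge Y$ satisfy $\E[X^s-Y^s]\le\delta$, and put $d=m(\delta)-\E X$. Then for $t\ge3a$, with $C$ depending only on $a$ and $s$,
\begin{equation}\label{eq:stab}
\PP(X>t)\le p_{t/2}+Cd\,t^{-s},\qquad
\big|\E(X\wedge t)^2-\E(X^*\wedge t)^2\big|\le C\sqrt d+Cd\,t^{(2-s)_+}.
\end{equation}
\end{lemma}

\begin{proof}
The convex function $\psi(v)=\lambda_\theta v^s-v$ is minimal at $a_\theta$. Its minimum over $[Y,\infty)$ is therefore attained at $Y\vee a_\theta$. For $X\ge Y$ of cost at most $\theta'$, the variable $\Delta=\psi(X)-\psi(Y\vee a_\theta)$ is nonnegative, and
\[
0\le\E\Delta\le\lambda_\theta(\theta'-\theta)+\E[Y\vee a_\theta]-\E X .
\]
This proves the formula for $m$ and \eqref{eq:tangent}.

Now take $\theta=\theta'=\delta$, so that $\E\Delta\le d$. For $v\ge2a$ we have $\psi'(v)\ge cv^{s-1}$. Hence on $\{X>3a\}$,
\[
\Delta\ge\psi(X)-\psi(Y\vee2a)\ge c\{X^s-(Y\vee2a)^s\}\ge c'(X^s-Y^s).
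\]
Thus $\E[X^s-Y^s;X>3a]\le Cd$, and Markov's inequality on $\{X>t,\,Y\le t/2\}$ gives the first bound in \eqref{eq:stab}. On $\{X>3a\}$ we also have $X\ge X^*\ge a$, and so
\[
0\le(X\wedge t)^2-(X^*\wedge t)^2=\int_{X^*\wedge t}^{X\wedge t}2v\,dv\le Ct^{(2-s)_+}(X^s-Y^s).
\]
On $\{X\le3a\}$ we have $\Delta\ge c(X-X^*)^2$. For $Y\le a$ this holds because $a$ is the unique minimum of $\psi$ and $\psi''(a)>0$. For $Y>a$ it holds because $\psi'(Y)\ge0$ and $\psi''\ge c$ on $[a,3a]$. By the Cauchy--Schwarz inequality, this event contributes at most $C\sqrt d$ to the second bound.
\end{proof}

\begin{theorem}\label{thm:whole}
Assume \eqref{eq:setting}, and write $z_\theta=x-nm(\theta)$. As $x\to\infty$, uniformly in $1\le n\le x/m(\delta)$,
\begin{equation}\label{eq:whole}
T_n(x)\sim\sup_{0\le\theta\le\delta}\bigg\{\bPhi\Big(\frac{z_\theta}{\sigma\sqrt n}\Big)+nG_{\delta-\theta}\big(z_\theta\vee\sqrt n\big)\bigg\}.
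\end{equation}
Here $G_{\delta-\theta}$ may be replaced by the explicit expression in Proposition~\ref{prop:W}(b).
\end{theorem}

\begin{proof}
Let $H$ be the right side, put $w_\theta=z_\theta\vee\sqrt n$, and fix $\varepsilon\in(0,1/2)$. For $X\ge Y$ of cost at most $\delta$, define
\begin{equation}\label{eq:zw}
z=x-n\E X,\qquad w=z\vee\sqrt n,\qquad R(w)=np_w+(w\wedge n)w^{-s}.
\end{equation}
Lemma~\ref{lem:nagaev} in the Appendix bounds $\PP(S_n>x)$ up to an error $o(R(w))$, uniformly in $X$. We first check that this error is $o(H)$. The function $R$ is nonincreasing and $w\ge w_\delta$, so it suffices to show $R(w_\delta)\le CH$. The choice $\theta=\delta$ gives $H\ge np_{w_\delta}$. Next let $\eta=\delta(w_\delta\wedge n)/(2n)$. By \eqref{eq:tangent}, $w_{\delta-\eta}\le w_\delta+\lambda_{\delta/2}n\eta\le Cw_\delta$. Then \eqref{eq:markov} gives $H\ge n\eta(Cw_\delta)^{-s}$, as needed.

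\emph{Upper bound.} Given $X$, take $\theta$ from (A2) at $y=(1-\varepsilon)w$. By \eqref{eq:A0}, $n\E X\le nm(\theta)+w^{1-c}$. Hence $z_\theta\le z+w^{1-c}$, and eventually $w_\theta\le(1+\varepsilon)w$. By \eqref{eq:mult},
\[
N((1-\varepsilon)w)\le nG_{\delta-\theta}((1-\varepsilon)w)\le(1+C\varepsilon+o(1))\,nG_{\delta-\theta}(w_\theta).
\]
If $w\le\sqrt n\log w$, then $z/\sqrt n\le\log w$ and $w^{1-c}/\sqrt n\le w^{-c}\log w$. It follows that $\bPhi(z/(\sigma\sqrt n))\le(1+o(1))\bPhi(z_\theta/(\sigma\sqrt n))$. Otherwise $z=w$ and $\bPhi(z/(\sigma\sqrt n))\le e^{-c\log^2w}=o(R(w))$. Thus \eqref{eq:Aup} gives $T_n(x)\le(1+C\varepsilon+o(1))H$.

\emph{Lower bound.} Given $\theta$, choose $X''$ of cost at most $\delta-\theta$ with
\[
\PP(X''>(1+\varepsilon)w_\theta)\ge(1-\varepsilon)\,G_{\delta-\theta}((1+\varepsilon)w_\theta).
\]
The variable $X=Y\vee a_\theta\vee X''$ has cost at most $\delta$ and mean at least $m(\theta)$. So $z\le z_\theta$ and $w\le w_\theta$. Now \eqref{eq:Alow} and \eqref{eq:mult}, which are uniform in $\theta$, give $T_n(x)\ge(1-C\varepsilon-o(1))H$.

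Let $\varepsilon\downarrow0$. The last assertion holds because Proposition~\ref{prop:W}(b) is uniform in the radius.
\end{proof}

Close to the worst-case mean, the supremum in \eqref{eq:whole} has a closed form.

\begin{corollary}\label{cor:window}
Assume \eqref{eq:setting}. Let $\sqrt n\le y=o(n)$ and $np_y=o(y^{1-s})$; the last condition is automatic if $\beta>s+1$. Then
\[
T_n\big(nm(\delta)+y\big)\sim\max\bigg\{\bPhi\Big(\frac y{\sigma\sqrt n}\Big),\ \Big(\frac{(s-1)a}{sy}\Big)^{s-1}\bigg\}.
\]
\end{corollary}

\begin{proof}
Call the two entries of the maximum $B_1$ and $B_2$. Put $\eta=\delta-\theta$ and $u=n(m(\delta)-m(\theta))$, so that $z_\theta=y+u$. By \eqref{eq:tangent}, $u\ge n\lambda_\delta\eta$, and $u\sim n\lambda_\delta\eta$ as $\eta\downarrow0$. Since $np_{\varepsilon y}=o(y^{1-s})$ for each $\varepsilon>0$, the upper bound in \eqref{eq:markov} gives, uniformly in $\theta$,
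\begin{equation}\label{eq:jumpterm}
nG_\eta(y+u)\le\frac{u}{\lambda_\delta(y+u)^s}+o(B_2).
\end{equation}
The fraction is maximal at $u=y/(s-1)$, where it equals $B_2$. By the lower bound in \eqref{eq:markov}, this value is attained asymptotically at $\eta=y/((s-1)\lambda_\delta n)$, which tends to $0$. The choice $\eta=0$ gives at least $B_1$. So the supremum in \eqref{eq:whole} lies between $(1-o(1))\max\{B_1,B_2\}$ and $B_1+(1+o(1))B_2$.

If $y/\sqrt n$ is bounded, then $B_2=o(B_1)$ and we are done. By passing to subsequences, we may thus assume $y/\sqrt n\to\infty$. For $u\le\varepsilon y$, the right side of \eqref{eq:jumpterm} is at most $(C\varepsilon+o(1))B_2$. For $u>\varepsilon y$, the normal term in \eqref{eq:whole} is $o(B_1)$. Hence the supremum is at most $(1+C\varepsilon+o(1))\max\{B_1,B_2\}$ for every $\varepsilon>0$.
\end{proof}

The two entries cross at $y\sim\sigma\sqrt{(s-1)n\log n}$. Beyond this point, the worst-case model spends a radius of order $y/n$ on its tail, since spending more would lower the mean of $S_n$ by much more than $y$. One large claim then has probability of order $n\cdot(y/n)\cdot y^{-s}$. This explains both the index $s-1$ and the absence of $n$. For a fixed distribution, the normal term and the large-claim term are added \citep{Nagaev}. Here they are produced by different models, and only the larger one counts.

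\subsection{Bounds for $f$-divergences}

Let $f:[0,\infty)\to[0,\infty]$ be convex, finite on $(0,\infty)$ and positive on $(1,\infty)$, with $f(1)=0$ and $f(v)/v\to\infty$. For generators of linear growth, already the worst-case tail of one claim fails to vanish \citep[Proposition 3.3]{BAE}, so we leave them aside. In this subsection $\cP(\eta)$ consists of the distributions that have a density $L$ with respect to $\hat P$ satisfying $\E_{\hat P}f(L)\le\eta$. Let $f^{-1}$ be the inverse of $f$ on $[1,\infty)$. We assume $p_x>0$ for all $x$, and set
\[
g_\eta(x)=p_xf^{-1}(\eta/p_x).
\]

\begin{proposition}\label{prop:f}
Choose $c_\delta\in(0,1)$ with $f(1-c_\delta)\le\delta$. Then $g_\delta(x)\to0$, and for all $x>0$,
\begin{equation}\label{eq:fsingle}
1-\frac{g_\delta(x)}{c_\delta}\le\frac{G_\delta(x)}{g_\delta(x)}\le1 .
\end{equation}
If $p$ or $g_\delta$ is regularly varying, then Assumption~\ref{ass} holds. In that case the expression in Theorem~\ref{thm:main}(a) is asymptotically unchanged when $g$ is replaced by $G$.
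\end{proposition}

\begin{proof}
The function $f^{-1}$ is positive, increasing and concave, with $f^{-1}(u)=o(u)$. So $g_\eta(x)$ is bounded, has the required monotonicity, and tends to $0$.

\emph{Condition (A2).} Let $P\in\cP(\delta)$ have density $L$, and let $q=P(y,\infty)$. If $q\le p_y=g_0(y)$, take $\theta=\delta$. Otherwise take $\theta=\E_{\hat P}[f(L);Y\le y]$. Jensen's inequality gives $p_yf(q/p_y)\le\delta-\theta$, that is, $q\le g_{\delta-\theta}(y)$. Define $L'=L+\tau(1-L)_+$ on $[0,y]$ and $L'=1$ on $(y,\infty)$. Its integral is below $1$ for $\tau=0$ and at least $1$ for $\tau=1$. So it is a density for some $\tau\in[0,1]$. On $[0,y]$ we have $f(L')\le f(L)$ and $L'\ge L$. Therefore $L'$ defines a member of $\cP(\theta)$, and $\E_P[X;X\le y]\le m_y(\theta)$.

\emph{Condition (A3).} Suppose $t:=g_\delta(y)/c_\delta<1$. Let $L_1$ be the density of a member of $\cP(\theta)$, and let $b=f^{-1}((\delta-\theta)/p_y)$. Put $L_2=L_1$ on $[0,y]$ and $L_2=L_1\vee b$ on $(y,\infty)$. Then $\E_{\hat P}f(L_2)\le\theta+p_yf(b)=\delta$. Also $\E_{\hat P}L_2=1+\xi$ with $0\le\xi\le bp_y\le c_\delta t$. Define
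\[
L=(1-t)L_2+t\ell,\qquad\text{where }\ \ell=1-(1-t)\xi/t\in[1-c_\delta,1].
\]
Then $\E_{\hat P}L=1$, and $\E_{\hat P}f(L)\le\delta$ by convexity. Since $L\ge(1-t)L_2$, the corresponding $P$ satisfies $P(y,\infty)\ge(1-t)g_{\delta-\theta}(y)$. A nearly optimal choice of $L_1$ gives $\E_P[X\wedge x]\ge(1-2t)m_x(\theta)$. This proves (A3). The case $\theta=0$, together with (A2), proves \eqref{eq:fsingle}; its lower bound is trivial when $t\ge1$.

\emph{Condition (A1).} For $p'\ge p$, the function $\eta\mapsto p'f^{-1}(\eta/p')-pf^{-1}(\eta/p)$ is nondecreasing, because its derivative $(f^{-1})'(\eta/p')-(f^{-1})'(\eta/p)$ is nonnegative almost everywhere. Hence
\[
1+\omega(\varepsilon)=\limsup_{x\to\infty}\frac{g_\delta((1-\varepsilon)x)}{g_\delta(x)}\le\limsup_{x\to\infty}\frac{p_{(1-\varepsilon)x}}{p_x},
\]
and either hypothesis gives (A1).

For the last assertion it suffices to show that $0\le g_\eta(x)-G_\eta(x)=o(g_\delta(x))$ along any sequence of radii $\eta\in[0,\delta]$. The first inequality is Jensen's, as above. If $\eta/p_x$ stays bounded, then $g_\eta(x)=O(p_x)=o(g_\delta(x))$. If $\eta/p_x\to\infty$, then $g_\eta(x)=o(\eta)$. By convexity $f(1-c_\delta\eta/\delta)\le\eta$, so \eqref{eq:fsingle} at radius $\eta$ gives $G_\eta(x)\sim g_\eta(x)$.
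\end{proof}

\begin{example}\label{ex:f}
\begin{enumerate}[(i)]
\item If $f\in\cR_\rho$ and $p\in\cR_{-\beta}$, then Corollary~\ref{cor:rv} applies with $\kappa=\beta(1-1/\rho)$ and $\gamma=1/\rho$, provided $\kappa\ne1$. This includes the Hellinger and $\chi^2$ divergences, and hence R\'enyi balls. For $\kappa=1$, Theorem~\ref{thm:main} applies directly.
\item For the Kullback--Leibler divergence, $f(v)=v\log v-v+1$ and $g_\eta(x)\sim\eta/\log(1/p_x)$ for $\eta>0$. If $p\in\cR_{-\beta}$ with $\beta>0$, then $T_n(x)\sim n\delta/(\beta\log x)$ whenever $n=o(\log x)$. If $\log(1/p_x)$ is regularly varying with index $\kappa>1$, as for a normal tail, then Corollary~\ref{cor:rv}(b) applies with $\gamma=1$, although the reference model is light-tailed.
\end{enumerate}
\end{example}

\section{Numerical examples}\label{sec:examples}

We evaluate the asymptotic formulas for the Pareto reference model $p_x=x^{-4}$, $x\ge1$. Its mean is $\hat\mu=4/3$ and its variance is $\hat\sigma^2=2/9$.

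\subsection{Wasserstein ball}

Take $r=1$, $s=2$ and $\delta=9/4$. Since $\E(a^2-Y^2)_+=(a-1/a)^2$ for $a\ge1$, we get $a=2$, $m(\delta)=49/24$ and $\sigma^2=47/576$. For one claim, $T_1(x)\sim\frac94x^{-2}$. For $\sqrt n\le y=o(n)$, Corollary~\ref{cor:window} gives
\[
T_n\Big(\frac{49n}{24}+y\Big)\sim\max\bigg\{\bPhi\Big(\frac{24y}{\sqrt{47n}}\Big),\ \frac1y\bigg\}.
\]
The tail index is thus $4$ for the reference model, $2$ for one robust claim, and $1$ for the robust sum in the polynomial part of this window.

\subsection{Divergence ball}

Take $f(v)=(v-1)^2$ and $\delta\le\hat\sigma^2/\hat\mu^2=1/8$. The Cauchy--Schwarz inequality gives $m(\theta)=\hat\mu+\hat\sigma\sqrt\theta$, attained by the density $1+\sqrt\theta\,(Y-\hat\mu)/\hat\sigma$. A tempting approximation inserts the single-claim bound \eqref{eq:source} into the classical formula for one large claim, which gives $ng_\delta(x-n\hat\mu)$. Suppose that $n\hat\sigma\sqrt\delta/(x-n\hat\mu)\to\tau\in(0,1)$. Example~\ref{ex:f}(i), with $t=\sqrt{\theta/\delta}$, shows that
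\[
\frac{T_n(x)}{ng_\delta(x-n\hat\mu)}\to M(\tau):=\max_{0\le t\le1}\frac{\sqrt{1-t^2}}{(1-\tau t)^2}.
\]
The maximizer is $t=(\sqrt{1+8\tau^2}-1)/(2\tau)$. Table~\ref{tab} lists some values. The approximation always understates the worst case, by a factor that is unbounded as $\tau\uparrow1$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
$\tau$ & $0.25$ & $0.50$ & $0.75$ & $0.90$\\ \hline
Share $\theta/\delta$ of the radius spent on the mean & $0.20$ & $0.54$ & $0.80$ & $0.93$\\ \hline
Factor $M(\tau)$ & $1.13$ & $1.69$ & $4.13$ & $15.2$\\ \hline
\end{tabular}
\caption{Optimal division of a $\chi^2$ radius and its effect on the worst-case tail.}\label{tab}
\end{table}

\appendix

\section{Technical result for the proof of Theorem~\ref{thm:whole}}

The lemma below is a version of the classical approximation by a normal term plus a large-claim term \citep{Nagaev}. What we need, and what Lemma~\ref{lem:mean} makes possible, is uniformity over the ball. This ball contains distributions of infinite variance when $s<2$.

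\begin{lemma}\label{lem:nagaev}
Assume \eqref{eq:setting}, use the notation \eqref{eq:zw}, and fix $\varepsilon\in(0,1/2)$. As $x\to\infty$, uniformly in $1\le n\le x/m(\delta)$ and in $X\ge Y$ with $\E[X^s-Y^s]\le\delta$, we have $w\to\infty$ and
\begin{align}
n\E[X;X>w/2]&\le w^{1-c},\label{eq:A0}\\
\PP(S_n>x)&\le(1+o(1))\,\bPhi\Big(\frac z{\sigma\sqrt n}\Big)+N((1-\varepsilon)w)+o(R(w)),\label{eq:Aup}\\
\PP(S_n>x)&\ge(1-o(1))\Big\{\bPhi\Big(\frac z{\sigma\sqrt n}\Big)+N((1+\varepsilon)w)\Big\}-o(R(w)).\label{eq:Alow}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: truncation.} Since $x=n\E X+z\le m(\delta)w^2+w$, we have $w\to\infty$. Let $d=m(\delta)-\E X$. From $x\ge nm(\delta)$ we get $nd\le z$, and clearly $d\le m(\delta)$. Thus $nd\le C(w\wedge n)$. Fix $\beta'\in(2,\beta)$. By \eqref{eq:stab} and $n\le w^2$, for $t\ge3a$,
\[
N(t)\le np_{t/2}+C(w\wedge n)t^{-s}\le C\big(w^2t^{-\beta'}+wt^{-s}\big).
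\]
Put $h=w/(\log w)^5$. Apply Potter's bounds to the middle expression, and evaluate and integrate the last one. For some $c_1>0$ and all large $w$, this gives
\begin{equation}\label{eq:Nh}
N(h)\le(\log w)^CR(w),\qquad N(h)\le w^{-c_1},\qquad n\E[X;X>h]\le w^{1-c}.
\end{equation}
In particular \eqref{eq:A0} holds. Let $\sigma_h^2=\Var(X\wedge h)$. The second bound in \eqref{eq:stab} and $s>1$ give $n\sigma_h^2\le C(n+w^{2-c})$. By Bernstein's inequality in \eqref{eq:bennett}, there is $c_\varepsilon>0$ such that for $k\le n$,
\begin{equation}\label{eq:bern}
\PP\big(|S_k^h-\E S_k^h|\ge\varepsilon w/2\big)\le2\exp\big(-c_\varepsilon\min\{w^2/n,\ (\log w)^5\}\big).
\end{equation}

\emph{Step 2: the truncated sum.} We claim that
\begin{equation}\label{eq:gauss}
\PP(S_n^h>x)=(1+o(1))\,\bPhi\Big(\frac z{\sigma\sqrt n}\Big)+o(R(w)).
\end{equation}
If $w>\sqrt n\log w$, then $z=w$ and $x\ge\E S_n^h+w$. By \eqref{eq:bern}, the left side is $O(e^{-c\log^2w})$, and so is the normal term. Both are $o(R(w))$ because $R(w)\ge w^{-s}$.

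If $w\le\sqrt n\log w$, then $d\le w/n\le(\log w)^2/w$. From \eqref{eq:stab}, \eqref{eq:Nh} and $\beta>2$ we obtain
\[
\E[X\wedge h]=\E X^*+O(w^{-c}),\qquad\E(X\wedge h)^2=\E(X^*)^2+O(w^{-c}).
\]
Hence $\sigma_h=\sigma+O(w^{-c})$. Using \eqref{eq:Nh} again,
\[
0\le v:=\frac{x-\E S_n^h}{\sigma_h\sqrt n}=\frac z{\sigma\sqrt n}+O(w^{-c})=O(\log w).
\]
Since $(1+v^3)h/(\sigma_h\sqrt n)=O(1/\log w)$, relation \eqref{eq:feller} gives $\PP(S_n^h>x)\sim\bPhi(v)$. The logarithmic derivative of $\bPhi$ at $v$ is $O(1+v)$, so $\bPhi(v)\sim\bPhi(z/(\sigma\sqrt n))$. This proves \eqref{eq:gauss}.

\emph{Step 3: large claims.} Suppose first that $z^2\le c_1\sigma^2n\log w$. Then $\bPhi(z/(\sigma\sqrt n))\ge w^{-c_1/2-o(1)}$, so $N(h)$ is negligible compared with the normal term. The quantities $|\PP(S_n>x)-\PP(S_n^h>x)|$ and $N((1\pm\varepsilon)w)$ are at most $N(h)$. Hence \eqref{eq:gauss} gives \eqref{eq:Aup} and \eqref{eq:Alow}.

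Otherwise $z=w$ and $w^2/n\ge c\log w$. By \eqref{eq:Nh}, $|\E S_{n-1}^h-n\E X|\le w^{1-c}+m(\delta)$. Then \eqref{eq:bern} gives, for some $c'_\varepsilon>0$,
\[
\PP\big(|S_{n-1}^h-n\E X|>\varepsilon w\big)\le2w^{-c'_\varepsilon}.
\]
Apply \eqref{eq:up} with $y=(1-\varepsilon)w$, so that $x-y=n\E X+\varepsilon w$. By \eqref{eq:Nh}, its last two terms are together at most $(\log w)^CR(w)(2w^{-c'_\varepsilon}+w^{-c_1})=o(R(w))$. With \eqref{eq:gauss} this gives \eqref{eq:Aup}.

Finally, apply \eqref{eq:low} with $y=(1+\varepsilon)w$. Here $x-y=n\E X-\varepsilon w$ and $x-h\ge n\E X+\varepsilon w$, so the probability multiplying $N(y)$ tends to one. Since $N(y)\to0$, \eqref{eq:gauss} gives \eqref{eq:Alow}.
\end{proof}

\end{document}
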